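\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\be}{\mathbf e}
\newcommand{\ba}{\mathbf a}

\title{A FEAST SVDsolver based on multilevel sampling for computing interior singular triplets of large matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To filter the singular values $\sigma_j$ of $A$ that lie in an interval with center $\sigma$ and relative half-width $\gamma\le1$, a FEAST method solves highly indefinite systems $(A^TA-\zeta^2I)x=f$ with $\zeta=\sigma(1+\ii\gamma)$, or applies a polynomial of degree at least of order $1/\gamma$. We prove that, in exact arithmetic and with access to the entries of $A$, such a system can be solved to high accuracy with high probability in $\tO(\nnz(A)+d^\omega+dr/\gamma)$ operations. Here $d=1+\sum_j\sigma_j^2/(\sigma_j^2+\sigma^2)$ is the effective dimension, $r=1+\sum_j\sigma_j^2/|\sigma_j^2-\zeta^2|$, and $\omega$ is an exponent of matrix multiplication. One always has $r\le3d/\gamma$. For every $A$ and $\gamma$, and for 99\% of the centers in any interval $[\sigma_0,2\sigma_0]$, the cost is $\tO(\nnz(A)+d^\omega+d^2/\gamma)$. Thus $1/\gamma$ enters only linearly, and it multiplies the size of a $d\times d$ matrix instead of the size of $A$. The term $d^\omega$ is absent when $\|A\|/\sigma$ is bounded. The main tool is a damped multilevel cycle that converges for indefinite matrices although most of its matrix-vector products are very crude random estimates. We derive a FEAST SVDsolver that needs no gap between singular values, provided that its subspace dimension covers an enlarged interval, and an algorithm for principal component projection. A variant that samples only rows has, up to logarithms, the optimal worst-case number of row operations among oblivious row-action methods when $\sigma$ is comparable to $\|A\|$ and $n\le m\le n/\gamma\le n^2/4$.
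\end{abstract}

\section{Introduction}

Many applications need a few singular triplets from the middle of the singular spectrum. We consider the following problem: given $A\in\R^{m\times n}$ with $m\ge n$ and $0<a<b$, compute the singular triplets of $A$ whose singular values lie in $[a,b]$. Put
\begin{equation}\label{shift}
\sigma=\frac{a+b}2,\qquad \gamma=\frac{b-a}{b+a},\qquad \zeta=\sigma(1+\ii\gamma).
\end{equation}
The FEAST method \cite{polizzi} is subspace iteration with a rational filter, and its main work is the solution of shifted systems such as
\begin{equation}\label{system}
(A^TA-\zeta^2I)x=f .
\end{equation}

Jia and Zhang \cite{jz} point out that these systems are highly indefinite for an interior interval and that a general preconditioning technique for them is lacking. They therefore replace the rational filter by a Chebyshev--Jackson polynomial, for which they prove pointwise error bounds. A polynomial that resolves an interior interval has degree at least of order $1/\gamma$. One application of it costs at least of order $\nnz(A)/\gamma$ operations, where $\nnz(A)$ is the number of nonzero entries. For algorithms that see a symmetric indefinite matrix only through matrix-vector products, a number of products proportional to the condition number is necessary in the worst case \cite{dem}.

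Access to the entries of $A$ helps greatly for definite problems. Sketching and sampling give fast solvers for regression and positive definite systems \cite{dmy,ds}, for the largest singular triplet \cite{garber}, and for the smallest ones of a tall matrix \cite{epn}. Interior shifts have been studied under the name of principal component projection. The methods of \cite{frostig,azl} need $\tO(1/\gamma^2)$ and $\tO(1/\gamma)$ ridge regressions, respectively. The best bound we know of in the literature is that of Jin and Sidford \cite{js}, who treat both this projection and \eqref{system} in
\begin{equation}\label{jsbound}
\tO\Bigl(\nnz(A)+\frac\kappa\gamma\sqrt{\nnz(A)\,n\,\sr(A)}\Bigr),\qquad
\kappa=\frac{\|A\|^2}{\sigma^2},\quad \sr(A)=\frac{\|A\|_F^2}{\|A\|^2},
\end{equation}
operations. Here the coefficient of $1/\gamma$ grows with the size of $A$. If $\nnz(A)$ is split off, the remaining term is $n\sr(A)\kappa^2/\gamma^2$. The square reflects the fact that a sample of relative accuracy $\gamma$ has size proportional to $1/\gamma^2$.

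In this paper we show that at most shifts neither of these two losses is necessary. Define
\begin{equation}\label{dr}
d=d(\sigma)=1+\sum_{j=1}^n\frac{\sigma_j^2}{\sigma_j^2+\sigma^2},\qquad
r=r(\sigma,\gamma)=1+\sum_{j=1}^n\frac{\sigma_j^2}{|\sigma_j^2-\zeta^2|}.
\end{equation}
Apart from the added one, $d$ is the effective dimension of ridge regression, and $d\le1+\min\{n,\kappa\sr(A)\}$. The number $r$ is a regularized form of the relative rank that Jirak and Wahl \cite{jw} use in perturbation theory. Our main result, Theorem~\ref{thm:main}, is that \eqref{system} can be solved for every $A$, $\sigma>0$ and $0<\gamma\le1$ in
\[
\tO\bigl(\nnz(A)+d^\omega+dr/\gamma\bigr)
\]
operations with high probability. The number $r$ reaches the order $d/\gamma$ only if a large part of the spectrum clusters at $\sigma$. For every matrix, and for 99\% of the $\sigma$ in any interval $[\sigma_0,2\sigma_0]$, the bound is
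\begin{equation}\label{typical}
\tO\bigl(\nnz(A)+d^\omega+d^2/\gamma\bigr).
\end{equation}
The last term is the cost of a polynomial filter for a dense matrix of order $d$. For dense $A$ and $\sigma\le\|A\|$, it is smaller than the last term of \eqref{jsbound} by a factor at least of order $(n/d)\sqrt{m/d}$. If $\kappa$ is bounded, no matrix is factorized, and the cost at these shifts is $\tO(\nnz(A)+\sr(A)^2/\gamma)$.

The proof has two parts. First, we construct a W-cycle for symmetric indefinite matrices in which each coarser level is visited twice as often and uses half as many samples. Fine levels resolve only the eigenvalues close to the shift, and these receive only a small part of the sampling noise. Recursive preconditioning \cite{av,ds}, nested variance reduction \cite{zxg} and multilevel sketching \cite{hgn} are earlier ideas of this kind. The difficulty here is that the cost of a level decreases no faster than the number of visits increases, so that a constant factor lost on each level would become a power of $1/\gamma$. We avoid this loss by a slight damping, and we find weights in which the variance contracts from one level to the next. Second, we compress \eqref{system} to a system of order $\tO(d)$. Its matrix is too expensive to form, but it has unbiased products that cost $\tO(d^2)$ operations.

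The paper is organized as follows. Section~\ref{sec:pre} contains preliminaries and the basic SVDsolver. Section~\ref{sec:poly} gives pointwise estimates for the polynomials behind the cycle, and Section~\ref{sec:cycle} analyzes the cycle. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:svd} applies it to the SVDsolver and to spectral projectors. Section~\ref{sec:rows} treats row sampling and a lower bound, and Section~\ref{sec:end} concludes.

Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, $|X|=(X^*X)^{1/2}$, and $\be_i$ is the $i$th coordinate vector. We assume that $A$ has no zero row or column. We count operations in exact arithmetic, with square roots and random numbers at unit cost, and a symmetric eigendecomposition of order $p$ counts as $O(p^3)$. The number $\omega\in(2,3]$ is such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. The symbols $\epsilon,\eta\in(0,1/2)$ denote a tolerance and a failure probability. The notation $\tO$ hides fixed powers of the logarithms of the dimensions, the number of right-hand sides, $1/\gamma$, $1/\epsilon$, $1/\eta$ and $2+\|A\|/\sigma$.

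\section{Preliminaries and a basic algorithm}\label{sec:pre}

Write
\[
S=A^TA,\qquad H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.
\]
The eigenvalues of $H$ are the numbers $\pm\sigma_j$ and $m-n$ zeros. We first compare the two quantities in \eqref{dr}.

\begin{lemma}\label{lem:dr}
Let $0<\gamma\le1$. Then $d/2\le r\le3d/\gamma$. For any $\sigma_0>0$ and $\alpha\in(0,1)$, the inequality
\[
r(\sigma,\gamma)\le\frac4\alpha\Bigl(1+8\ln\frac2\gamma\Bigr)d(\sigma)
\]
holds for all $\sigma\in[\sigma_0,2\sigma_0]$ outside a set of measure at most $\alpha\sigma_0$.
\end{lemma}

\begin{proof}
Let $x\ge0$. The bound $|x^2-\zeta^2|\le2(x^2+\sigma^2)$ gives $r\ge d/2$. Since $|x+\zeta|\ge(x^2+\sigma^2)^{1/2}$ and $(x^2+\sigma^2)^{1/2}\le|x-\zeta|+2\sigma$,
\begin{equation}\label{term}
\frac{x^2}{|x^2-\zeta^2|}\le\frac{x^2}{x^2+\sigma^2}\Bigl(1+\frac{2\sigma}{|x-\zeta|}\Bigr).
\end{equation}
This gives $r\le3d/\gamma$. For $\sigma\in[\sigma_0,2\sigma_0]$, the last fraction is at most $4\sigma_0((x-\sigma)^2+\gamma^2\sigma_0^2)^{-1/2}$. Its mean over this interval is at most $8\operatorname{arsinh}(1/(2\gamma))\le8\ln(2/\gamma)$. Hence the mean of $r$ is at most $(1+8\ln(2/\gamma))d(\sigma_0)$. Markov's inequality and $d(\sigma_0)\le4d(\sigma)$ complete the proof.
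\end{proof}

We use two known tools. The first is the matrix product theorem of Cohen, Nelson and Woodruff \cite{cnw}, applied to the sparse embeddings of \cite{nn}. The second is the usual chi-square tail bound, applied to real and imaginary parts.

\begin{lemma}\label{lem:sketch}
Given $k\ge1$, one can draw a random matrix $\Pi$ with $\tO(k)$ rows and $\tO(1)$ nonzero entries per column with the following property. For each fixed real $X$ with $\|X\|\le1$ and $\|X\|_F^2\le k$, we have $\|X^T\Pi^T\Pi X-X^TX\|\le1/2$ with probability at least $1-\eta$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $X$ be a complex matrix with $k$ rows, and let $g_1,\dots,g_q$ be independent real standard Gaussian vectors, where $q$ is a sufficiently large multiple of $\ln(k/\eta)$. With probability at least $1-\eta$, for every $i$ the root mean square of the numbers $|\be_i^TXg_j|$ lies between $0.9$ and $1.1$ times the norm of row $i$ of $X$.
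\end{lemma}

With \eqref{shift} and $w=(b^2-a^2)/2$ we have $\zeta^2=ab+\ii w$. We use the filter
\begin{equation}\label{filter}
P=w\operatorname{Im}(S-\zeta^2I)^{-1}=w^2(B+w^2I)^{-1},\qquad B=(S-abI)^2 .
\end{equation}
It is symmetric with eigenvalues in $(0,1]$, and its product with a real vector requires one system \eqref{system}. The singular values in $[a,b]$ give eigenvalues of $B$ in $[0,4w^2]$. Algorithm~\ref{alg:svd} extracts a subspace with the folded matrix $B$, as in \cite{wz}, and then projects $A$, as in \cite{jz}.

\begin{algorithm}[ht]
\caption{The basic SVDsolver}\label{alg:svd}
\begin{algorithmic}[1]
\REQUIRE $A$, $[a,b]$, a subspace dimension $p\le n$ and a number of steps $\ell$.
\STATE Draw an $n\times p$ standard Gaussian matrix $\Omega$, and compute $X\approx P^\ell\Omega$ by $\ell p$ solves.
\STATE Compute the Ritz pairs of $B$ with respect to the range of $X$.
\STATE Cut $[4w^2,6w^2]$ into $p+1$ equal intervals, and choose one with no Ritz value in its interior. Let $Q$ consist of the orthonormal Ritz vectors whose Ritz values do not exceed its left end.
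\STATE Compute the Ritz pairs $(\hat\sigma_j^2,\hat v_j)$ of $S$ with respect to the range of $Q$. Put $\hat u_j=A\hat v_j/\hat\sigma_j$ when $\hat\sigma_j>0$.
\end{algorithmic}
\end{algorithm}

\section{Pointwise estimates for damped Newton--Schulz polynomials}\label{sec:poly}

In this section and the next, $0<\gamma\le2$. Put
\begin{equation}\label{param}
L=\Bigl\lceil\log_2\frac{48}\gamma\Bigr\rceil,\qquad \theta=1-\frac1{2L},\qquad \tau_l=\frac{(2\theta)^l}{24}.
\end{equation}
Then $\theta^L\ge1/2$, $2\theta-1\ge1/2$ and $1/\gamma\le\tau_L\le4/\gamma$. We approximate $1/\lambda$ by the polynomials
\[
q_0=\tau_0(1-\tau_0\lambda),\qquad q_{l+1}=\theta q_l(2-\lambda q_l).
\]
For $\theta=1$ this is the Newton--Schulz iteration. Define the residuals $e_l$ and the weights $v_l$ by
\[
e_l=1-\lambda q_l,\qquad v_0=\tau_0,\qquad v_{l+1}=\theta(1+|e_l|^2)v_l .
\]

\begin{theorem}\label{thm:poly}
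Let $\operatorname{Re}\lambda=\gamma$ and $|\lambda|\le3$. Then $|e_L|^2\le2/3$, and for $0\le l\le L$,
\begin{equation}\label{pointwise}
|e_l|\le1,\qquad \frac1{48}\le v_l\le\tau_l,\qquad |q_l|\le128v_l,\qquad |\lambda|v_l\le64L .
\end{equation}
\end{theorem}

\begin{proof}
Let $u_l=1-|e_l|^2$ and $z=\tau_0\lambda$, so that $|z|\le1/8$. From $e_0=1-z+z^2$ we get
\[
|e_0|^2=1-2\tau_0\gamma+4(\tau_0\gamma)^2-|z|^2(2-|1-z|^2)\le1-\tau_0\gamma .
\]
Next, $e_{l+1}=1-\theta+\theta e_l^2$. The identity $|1-\theta+\theta y|^2=1-\theta+\theta|y|^2-\theta(1-\theta)|1-y|^2$ gives
\begin{equation}\label{energy}
u_{l+1}=\theta(1+|e_l|^2)u_l+\frac{1-\theta}\theta|\lambda q_{l+1}|^2 .
\end{equation}
By induction $0<u_l\le1$, and the first two assertions in \eqref{pointwise} follow. Moreover, $u_{l+1}\ge\theta u_l(2-u_l)$ implies $1/u_{l+1}\le(1/u_l+1)/(2\theta)$. Therefore
\[
\frac1{u_L}\le\frac1{\tau_L\gamma}+\frac1{2\theta-1}\le3,
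\]
which is the bound on $e_L$.

Since $q_{l+1}=\theta(1+e_l)q_l$ and $\lambda q_l=1-e_l$, we have
\begin{equation}\label{qupper}
|q_l|\le2\min\{\tau_l,1/|\lambda|\}.
\end{equation}
Fix $l$, and let $j\le l$ be the largest index with $\tau_j|\lambda|\le1/4$. Then $\tau_j\ge\frac18\min\{\tau_l,1/|\lambda|\}$. We have
\[
q_j=\tau_j(1-z)\prod_{i<j}\frac{1+e_i}2,\qquad
v_j=\tau_j\prod_{i<j}\frac{1+|e_i|^2}2\ge\tau_j\prod_{i<j}\Bigl|\frac{1+e_i}2\Bigr|^2 .
\]
By \eqref{qupper}, $|(1+e_i)/2|\ge1-\tau_i|\lambda|$. Since $\tau_0+\sum_{i<j}\tau_i\le2\tau_j$, it follows that $|q_j|\ge\tau_j/2$ and $v_j\ge\tau_j/4$. Hence
\[
v_l\ge\theta^Lv_j\ge\tfrac1{64}\min\{\tau_l,1/|\lambda|\},
\]
and \eqref{qupper} gives the third assertion.

If $j=l$, then $|\lambda|v_l\le1/4$. Otherwise $\tau_j|\lambda|>1/8$, and $j\ge1$ because $\tau_1|\lambda|\le1/4$. By \eqref{energy}, $u_i/v_i$ is nondecreasing in $i$ and $u_j\ge(1-\theta)|\lambda q_j|^2$. Thus
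\[
\frac1{v_l}\ge\frac{u_l}{v_l}\ge\frac{u_j}{v_j}\ge\frac{|\lambda|^2\tau_j}{8L}\ge\frac{|\lambda|}{64L}.\qedhere
\]
\end{proof}

\section{A multilevel solver with sampled products}\label{sec:cycle}

\subsection{The cycle and its accuracy}

Let $C\in\R^{\nu\times\nu}$ be symmetric with $\|C\|\le1$, and put
\[
K=\ii(C-\ii\gamma I)=\gamma I+\ii C .
\]
This matrix is normal, and Theorem~\ref{thm:poly} applies to its eigenvalues. Suppose that we can apply independent copies of a random matrix $\widehat C$, called samples, with $\E\widehat C=C$ and
\begin{equation}\label{variance}
\E\bigl\||K|^{-1/2}(\widehat C-C)x\bigr\|^2\le\bar t\,\|x\|^2\qquad\text{for all }x,
\end{equation}
where $\bar t>0$ is known. The samples need not be symmetric. Let $\widehat K_l$ be $\gamma I$ plus $\ii$ times the mean of $\lceil2^{56}L^3\tau_l\bar t\,\rceil$ samples. Every occurrence of $\widehat K_l$ in Algorithm~\ref{alg:cycle} uses new samples.

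\begin{algorithm}[ht]
\caption{The cycle $x=M_lf$}\label{alg:cycle}
\begin{algorithmic}[1]
\STATE If $l=0$, return $\tau_0(f-\tau_0\widehat K_0f)$.
\STATE Compute $x'=M_{l-1}f$ by a recursive call.
\STATE Compute $x''=M_{l-1}(f-\widehat K_{l-1}x')$ by a second recursive call.
\STATE Return $\theta(x'+x'')$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cycle}
Let $D_l=v_l(K)$. For every $f$,
\begin{equation}\label{contract}
\E\|D_L^{1/2}(f-KM_Lf)\|^2\le\tfrac34\|D_L^{1/2}f\|^2 .
\end{equation}
One call of $M_L$ uses $O((1+L^4\bar t\,)/\gamma)$ samples and $O(\nu/\gamma)$ further operations.
\end{theorem}

\begin{proof}
Level $l$ is visited $2^{L-l}$ times. Since $2^{L-l}\tau_l\le2^L\le96/\gamma$, the cost bound follows.

For a random matrix $X$ write $[X]=\sup_{\|x\|=1}\E\|Xx\|^2$. If $X$ and $Y$ are independent, then $[XY]\le[X][Y]$. By independence, $\E M_l=q_l(K)$. Put
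\[
\widetilde M_l=D_l^{-1/2}M_lD_l^{-1/2},\qquad X_l=\widetilde M_l-\E\widetilde M_l,\qquad
\Delta_l=D_l^{1/2}(\widehat K_l-K)D_l^{1/2},
\]
and let $\xi_l=[X_l]$. By \eqref{pointwise}, $D_l\preceq64L|K|^{-1}$ and $D_l\preceq\tau_lI$. Together with \eqref{variance}, this gives
\begin{equation}\label{three}
[\Delta_l]\le2^{-50}L^{-2},\qquad \|D_lK\|\le64L,\qquad [\widetilde M_l]\le2^{14}+\xi_l .
\end{equation}

Mark the two recursive calls by primes, so that
\[
M_{l+1}=\theta(M_l'+M_l''-M_l''\widehat K_lM_l').
\]
Let $E=e_l(K)$ and $\Lambda=(I+E^*E)^{-1/2}$. The matrices $K,E,\Lambda,D_l$ commute, and $D_{l+1}=\theta\Lambda^{-2}D_l$. Subtracting the mean, we obtain
\begin{equation}\label{errrec}
X_{l+1}=\Lambda\bigl(EX_l'+X_l''E-X_l''D_lKX_l'-\widetilde M_l''\Delta_l\widetilde M_l'\bigr)\Lambda .
\end{equation}
The matrices $X_l'$, $X_l''$ and $\Delta_l$ are independent and have mean zero. For any two of the four terms, one of these three matrices enters one term linearly and is independent of the other term. The four terms are therefore orthogonal in mean square when applied to a fixed unit vector $x$.

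Since $\|E\|\le1$, we have $\|\Lambda E\|^2\le1/2$. Also $\|\Lambda\|\le1$ and $\|\Lambda x\|^2+\|E\Lambda x\|^2=1$. The first two terms in \eqref{errrec} thus contribute at most
\[
\xi_l\bigl(\tfrac12\|\Lambda x\|^2+\|E\Lambda x\|^2\bigr)
=\xi_l\bigl(\tfrac12+\tfrac12\|E\Lambda x\|^2\bigr)\le\tfrac34\xi_l .
\]
Using \eqref{three} for the other two, we get
\[
\xi_{l+1}\le\tfrac34\xi_l+2^{12}L^2\xi_l^2+(2^{14}+\xi_l)^2\,2^{-50}L^{-2}.
\]
Let $\xi_*=2^{-18}L^{-2}$. We have $\xi_0\le\xi_*$ because $X_0=-\Delta_0$. If $\xi_l\le\xi_*$, then $\xi_{l+1}\le(\frac34+\frac1{64}+\frac18)\xi_*\le\xi_*$. Hence $\xi_L\le\xi_*$. Finally,
\[
D_L^{1/2}(I-KM_L)D_L^{-1/2}=e_L(K)-D_LKX_L .
\]
As $\E X_L=0$, the mean square of this matrix on a unit vector is at most $\frac23+\frac1{64}<\frac34$.
\end{proof}

Start from $x=0$ and repeat $x\leftarrow x+M_L(f-Kx)$, with exact residuals and independent cycles. The condition number of $D_L$ is at most $192/\gamma$. By \eqref{contract} and Markov's inequality, $O(\ln(1/(\gamma\epsilon\eta)))$ steps give $\|f-Kx\|\le\epsilon\|f\|$ with probability at least $1-\eta$.

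\begin{remark}
Suppose that the covariance of $\widehat Cx$ is at most $\|x\|^2I/\nu$. The error of one product may then be as large as the product itself. Nevertheless \eqref{variance} holds with $\bar t=\nu^{-1}\tr|K|^{-1}$. If every interval of length $\gamma$ contains $O(\gamma\nu)$ eigenvalues, then $\bar t=O(L)$. In that case the cycle needs $\tO(1/\gamma)$ noisy products, which matches a Chebyshev method with exact products up to logarithms.
\end{remark}

\subsection{Estimates for the sampling probabilities}

In our applications the noise depends on sampling probabilities, and these have to be found. Let $\Phi\in\R^{\nu'\times\nu}$ have rows $\phi_i^T$. A \emph{sampler for $C$ with profile $\Phi$} takes any positive probability vector $\pi\in\R^{\nu'}$ and produces independent samples with $\E\widehat C=C$ and
\begin{equation}\label{profile}
\E\|X(\widehat C-C)x\|^2\le\|x\|^2\max_i\frac{\|X\phi_i\|^2}{\pi_i}
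\qquad\text{for all fixed }X\text{ and }x .
\end{equation}
The following proof adapts two devices from the estimation of leverage scores: Gaussian probing \cite{ss}, and repeated halving of a regularization parameter \cite{klmms}.

\begin{theorem}\label{thm:solver}
Let a sampler for $C$ with profile $\Phi$ be given, and put $t=\tr(\Phi|C-\ii\gamma I|^{-1}\Phi^T)$. After a set-up that succeeds with probability at least $1-\eta$, any system $(C-\ii\gamma I)x=f$ can be solved to relative residual $\epsilon$ with probability at least $1-\eta$. The successful set-up and each solve use
\begin{itemize}
\item $\tO(1)$ exact products with $C$ and $\Phi$;
\item $\tO((1+t)/\gamma)$ products with samples;
\item $\tO(\nu'+\nu/\gamma)$ further operations.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\Phi\ne0$, since otherwise the samples are exact. Let $\gamma_h=2^h\gamma$ for $0\le h\le h_*$, where $h_*$ is the first index with $\gamma_{h_*}\ge1$. Put
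\[
t_{ih}=\phi_i^T|C-\ii\gamma_hI|^{-1}\phi_i .
\]
Then $\sum_it_{ih}\le t$ and $t_{ih}\le t_{i,h-1}\le2t_{ih}$. Suppose that we know numbers with
\begin{equation}\label{scores}
t_{ih}\le\tilde t_{ih}\le128\,t_{ih}.
\end{equation}
Take $\bar t=2\sum_i\tilde t_{ih}\le256t$ and $\pi_i=\tilde t_{ih}/\bar t+1/(2\nu')$. Then \eqref{profile} implies \eqref{variance} for the shift $\gamma_h$. So systems with $C-\ii\gamma_hI$ can be solved at the stated cost.

For $h=h_*$, \eqref{scores} holds with $\tilde t_{ih}=\|\phi_i\|^2$. To descend, we claim that for $|y|\le1$ and $\varrho=|y-\ii\gamma_h|$,
\begin{equation}\label{poisson}
\frac1{4\varrho}\le\sum_{j=h}^{h_*}\frac{\gamma_j}{y^2+\gamma_j^2}\le\frac4\varrho .
\end{equation}
Each term is at most $\min\{\gamma_j/\varrho^2,1/\gamma_j\}$, and two geometric series give the upper bound. The first $j\ge h$ with $\gamma_j\ge|y|$ satisfies $\gamma_j\le2\varrho$, and its term is at least $1/(2\gamma_j)$. This proves the claim.

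Let $s_{ij}=\gamma_j\|(C-\ii\gamma_jI)^{-1}\phi_i\|^2$. By \eqref{poisson} and the spectral theorem,
\[
t_{ih}/4\le\sum_{j=h}^{h_*}s_{ij}\le4t_{ih}.
\]
Suppose that \eqref{scores} is available for all indices $j\ge h$. Apply Lemma~\ref{lem:gauss} to $\Phi(C-\ii\gamma_jI)^{-1}$, solving the systems with Gaussian right-hand sides to absolute error $10^{-2}$. This error changes the $i$th root mean square by at most $10^{-2}\|\phi_i\|$, while the $i$th row has norm at least $\|\phi_i\|/3$. We thus obtain numbers $\tilde s_{ij}$ within a factor two of $s_{ij}$. Then $\tilde t_{i,h-1}=16\sum_{j\ge h}\tilde s_{ij}$ satisfies \eqref{scores} for $h-1$.

The descent to $h=0$ uses $\tO(1)$ solves and products with $\Phi$. A union bound, with $\eta$ divided by their number, completes the proof.
\end{proof}

\section{Solution of the shifted systems}\label{sec:main}

Let $0<\gamma\le1$. We scale $A$ so that $\sigma=1$ and $\zeta=1+\ii\gamma$. Until the proof of Theorem~\ref{thm:main}, we assume that an integer $k$ with $d\le k\le2d$ is known. The constants in $O(\cdot)$ are absolute and computable.

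\subsection{A splitting of the augmented matrix}

We first remove the large singular values by sketching both sides of $A$. Two-sided sketches are used together with the Woodbury formula in \cite{dmy,ds} for definite systems.

\begin{lemma}\label{lem:split}
In $\tO(\nnz(A)+d^\omega)$ operations one can construct an implicit splitting
\begin{equation}\label{split}
H=H_0+WJ^{-1}W^T,
\end{equation}
where all matrices are real, $H_0$ and $J$ are symmetric, and $J$ has order $2s$ with $d\le s=\tO(d)$. With probability at least $1-\eta$,
\begin{equation}\label{splitbounds}
\|H_0\|\le\tfrac14,\qquad \|H_0\|_F^2=O(s),\qquad \|W\|+\|J\|+\|(W^TW+J^2)^{-1}\|=O(1).
\end{equation}
A product with $H_0$, $W$ or $W^T$ costs $\tO(\nnz(A)+s^2)$. If $y$ has $O(s)$ nonzero entries, then $Jx$, $W^Ty$, and any $O(s)$ entries of $Wx$ or $H_0y$ cost $\tO(s^2)$.

If $\|A\|\le c$ for a given constant $c$, the term $d^\omega$ can be replaced by $d^2$, with constants that depend on $c$.
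\end{lemma}

\begin{proof}
Let $\mu=1/12$. The matrix $A(S+\mu^2I)^{-1/2}$ has norm at most one and squared Frobenius norm at most $144k$. Lemma~\ref{lem:sketch} gives $\Pi$ with $s=\tO(k)$ rows such that $R=\Pi A$ satisfies
\begin{equation}\label{rowsketch}
\tfrac12(S+\mu^2I)\preceq R^TR+\mu^2I\preceq\tfrac32(S+\mu^2I).
\end{equation}
Adding zero rows, we may assume $s\ge k$.

Let $\bar A=[A^T,\,-R^T]$. By interlacing, $\bar A(\bar A^T\bar A+\mu^2I)^{-1/2}$ has squared Frobenius norm at most $144k+s$. Apply Lemma~\ref{lem:sketch} to this matrix to get an independent $\Psi$ with $\tO(s)$ rows. Put $G=A\Psi^T$ and $Z=R\Psi^T$. The quadratic forms
\begin{align*}
\mathcal Q(y,u)&=\|A^Ty-R^Tu\|^2+\mu^2(\|y\|^2+\|u\|^2),\\
\widetilde{\mathcal Q}(y,u)&=\|G^Ty-Z^Tu\|^2+\mu^2(\|y\|^2+\|u\|^2)
\end{align*}
then satisfy $\frac12\mathcal Q\le\widetilde{\mathcal Q}\le\frac32\mathcal Q$. By a Cholesky factorization, compute $\Gamma$ with $\Gamma^T\Gamma=(ZZ^T+\mu^2I)^{-1}$. Define, without forming them,
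\[
Y=GZ^T\Gamma^T\Gamma,\qquad V=R^T\Gamma^T,\qquad N=A-YR .
\]
Then \eqref{split} holds with
\[
H_0=\begin{pmatrix}0&N\\N^T&0\end{pmatrix},\qquad W=\diag(Y,V),\qquad
J=\begin{pmatrix}0&\Gamma^T\\\Gamma&0\end{pmatrix}.
\]

The vector $u=Y^Ty$ minimizes $\widetilde{\mathcal Q}(y,\cdot)$. Using \eqref{rowsketch}, we get
\[
\mathcal Q(y,Y^Ty)\le3\min_u\mathcal Q(y,u)
=3\mu^2\bigl(\|y\|^2+y^TA(R^TR+\mu^2I)^{-1}A^Ty\bigr)\le9\mu^2\|y\|^2 .
\]
Hence $\|N\|\le\sqrt8\,\mu<1/4$ and $\|Y\|\le\sqrt8$. The matrix $A-N$ has rank at most $s$, so the $(s+j)$th largest singular value of $N$ is at most the $j$th largest of $A$. Thus
\[
\|N\|_F^2\le s+\sum_j\min\{1,\sigma_j^2\}\le s+2d .
\]

Clearly $\|\Gamma\|\le1/\mu$. Comparing the two forms at $y=0$ gives
\begin{equation}\label{frame}
\tfrac23I\preceq V^TV+\mu^2\Gamma\Gamma^T\preceq2I .
\end{equation}
In particular $\|V\|\le\sqrt2$. Now
\[
W^TW+J^2=\diag(Y^TY+\Gamma^T\Gamma,\;V^TV+\Gamma\Gamma^T),
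\]
and \eqref{frame} bounds the second block from below. For the first block, fix $u$. By \eqref{frame} we can write $\Gamma u=V^Tx_0+\mu\Gamma u_0$ with $\|x_0\|+\|u_0\|=O(\|\Gamma u\|)$. Then $u=Rx_0+\mu u_0$ and
\[
Ax_0=Yu-\mu Yu_0+Nx_0 .
\]
By \eqref{rowsketch}, $\|Rx_0\|=O(\|Ax_0\|+\|x_0\|)$. Therefore $\|u\|=O(\|Yu\|+\|\Gamma u\|)$, and \eqref{splitbounds} is proved.

The matrices $G$ and $R$ have $\tO(\nnz(A))$ nonzero entries. We store them and $A$ in sorted form, so that any entry is found in $\tO(1)$ operations. All other factors of $W$ and $N$ have both dimensions $\tO(s)$. This gives the cost statements.

Finally, let $\|A\|\le c$, so that $\|R\|$ and $\|Z\|$ are $O(1)$. In the definition of $Y$, replace $(ZZ^T+\mu^2I)^{-1}$ by a truncated Neumann series with relative error $\epsilon_0$. This changes $Y$ and $N$ by $O(\epsilon_0)$. For a small constant $\epsilon_0$ we still have $\|N\|\le1/4$, and the series has constant length and is only applied to vectors. In $V$ and $J$ take $\Gamma=I$. Then \eqref{split} holds, and $J^2=I$ gives the last bound in \eqref{splitbounds}. No factorization is needed.
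\end{proof}

\subsection{The compressed matrix}

Assume \eqref{splitbounds}, and put
\[
\mathcal R=(\zeta I-H_0)^{-1},\qquad F=J-W^T\mathcal RW .
\]
To obtain a real symmetric matrix, we replace $\zeta$ by one and truncate the Neumann series:
\begin{equation}\label{Cdef}
C=\frac1{c_0}\Bigl(J-\sum_{j=0}^qW^TH_0^jW\Bigr),\qquad q=\lceil\log_4(1/\gamma)\rceil .
\end{equation}
Here $c_0\ge1$ is a constant that ensures $\|C\|\le1$. The next lemma shows that the compression creates no new near-singularities.

\begin{lemma}\label{lem:compress}
The matrix $F$ is invertible, and
\begin{equation}\label{woodbury}
(\zeta I-H)^{-1}=\mathcal R+\mathcal RWF^{-1}W^T\mathcal R .
\end{equation}
The matrix $\Theta=F(C-\ii\gamma I)^{-1}$ satisfies $\|\Theta\|+\|\Theta^{-1}\|=O(1)$, and
\begin{equation}\label{trace}
\tr|C-\ii\gamma I|^{-1}=O(s+r).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi=(W^TW+J^2)^{-1}$ and $U=((\zeta I-H_0)W+WJ)\Xi$. Both have norm $O(1)$. Direct multiplication with \eqref{split} gives the three identities
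\begin{gather*}
(\zeta I-H)\mathcal RW=WJ^{-1}F,\qquad WJ^{-1}=U-(\zeta I-H)W\Xi,\\
U^T\mathcal RW=I-\Xi JF .
\end{gather*}
Substituting the first two into the third shows that $F$ is invertible, with
\begin{equation}\label{Finv}
F^{-1}=\Xi J-U^TW\Xi+U^T(\zeta I-H)^{-1}U .
\end{equation}
Then \eqref{woodbury} is the Woodbury formula, and $\|F^{-1}\|=O(1/\gamma)$.

The singular values of $(\zeta I-H)^{-1}$ are at most two, except possibly the numbers $1/|\sigma_j-\zeta|$ with $|\sigma_j-1|<1/2$. Each of these is at most $12\sigma_j^2/|\sigma_j^2-\zeta^2|$. Since $F$ has order $2s$, \eqref{Finv} gives $\|F^{-1}\|_*=O(s+r)$.

From $\|H_0\|\le1/4$ and the choice of $q$ we get
\[
\|F-c_0(C-\ii\gamma I)\|=O(\gamma).
\]
The inverses of $F$ and $C-\ii\gamma I$ both have norm $O(1/\gamma)$, so $\Theta$ and $\Theta^{-1}$ have norm $O(1)$. Finally, $\tr|C-\ii\gamma I|^{-1}=\|F^{-1}\Theta\|_*=O(s+r)$.
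\end{proof}

\subsection{Sampled products with the compressed matrix}

We estimate the series in \eqref{Cdef} by inserting independent sampling matrices between its factors. This is a block form of the Ulam--von Neumann method \cite{fl}. Sampling inside a polynomial recurrence also appears in \cite{bt}.

\begin{lemma}\label{lem:sampler}
In $\tO(\nnz(A)+s^2)$ operations and with probability at least $1-\eta$, one obtains a sampler for $C$ whose profile has $\tO(m)$ rows and satisfies $\|\Phi\|^2=O((q+1)/s)$. A product with a sample costs $\tO(s^2)$, after $\tO(m)$ operations for each new probability vector. An exact product with $C$ or $\Phi$ costs $\tO(\nnz(A)+s^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gauss}, we find a probability vector $p^0$ with $\|H_0\be_i\|^2\le4\|H_0\|_F^2\,p_i^0$ for all $i$. Choose an integer $s'=O(s)$ with $s'\ge s+32\|H_0\|_F^2$.

The rows of the profile will be indexed by pairs $(h,i)$ with $0\le h\le q$ and $1\le i\le m+n$. Given $\pi$, let $p_i=\frac12p_i^0+\frac12\sum_h\pi_{hi}$. Draw $i_1,\dots,i_{s'}$ independently from $p$, and put
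\[
T=\frac1{s'}\sum_{j=1}^{s'}\frac{\be_{i_j}\be_{i_j}^T}{p_{i_j}} .
\]
Then $\E T=I$, and for fixed $X$ and $y$,
\begin{equation}\label{onesample}
\E\|X(T-I)y\|^2\le\frac1{s'}\sum_i\frac{\|X\be_i\|^2|y_i|^2}{p_i}
\le\frac{\|y\|^2}{s'}\max_i\frac{\|X\be_i\|^2}{p_i}.
\end{equation}
With independent copies $T_0,\dots,T_q$ of $T$, define
\[
y_0=Wx,\qquad y_{h+1}=H_0T_hy_h,\qquad
\widehat Cx=\frac1{c_0}\Bigl(Jx-\sum_{h=0}^qW^TT_hy_h\Bigr).
\]
Only the entries of $y_h$ selected by $T_h$ are computed. By Lemma~\ref{lem:split}, the cost is $\tO(s^2)$. By \eqref{onesample},
\[
\E\|y_{h+1}\|^2\le\Bigl(\frac1{16}+\frac14\Bigr)\E\|y_h\|^2,
\qquad\text{so}\qquad \sum_h\E\|y_h\|^2\le2\|W\|^2\|x\|^2 .
\]

Let $\Phi_h=\sum_{j=0}^{q-h}H_0^jW$ and $\Phi_{q+1}=0$. Then $\Phi_h^TT_hy_h=W^TT_hy_h+\Phi_{h+1}^Ty_{h+1}$. Summing over $h$ gives
\[
(\widehat C-C)x=-\frac1{c_0}\sum_{h=0}^q\Phi_h^T(T_h-I)y_h .
\]
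The terms are martingale differences. Hence $\E\widehat C=C$, and \eqref{onesample} with $p_i\ge\pi_{hi}/2$ yields
\[
\E\|X(\widehat C-C)x\|^2\le\frac{4\|W\|^2}{s'}\,\|x\|^2\max_{h,i}\frac{\|X\Phi_h^T\be_i\|^2}{\pi_{hi}} .
\]
So \eqref{profile} holds if $\Phi$ is the stack of the matrices $c_1\Phi_h/\sqrt{s'}$, where $c_1\ge2\|W\|$ is a constant. Since $\|\Phi_h\|=O(1)$, the bound on $\Phi$ follows. Exact products need $O(q+1)$ products with $H_0$, $W$, $W^T$ and $J$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times n}$, $\sigma>0$, $0<\gamma\le1$ and $\zeta=\sigma(1+\ii\gamma)$, and define $d$ and $r$ by \eqref{dr}. There is a randomized algorithm, not given $d$ or $r$, that receives $n_f\ge1$ right-hand sides $f$ one after another and returns for each a vector $x$ with
\begin{equation}\label{residual}
\|f-(A^TA-\zeta^2I)x\|\le\epsilon\|f\| .
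\end{equation}
A right-hand side may depend on earlier answers. With probability at least $1-\eta$, the total number of operations is
\begin{equation}\label{maincost}
\tO\Bigl(d^\omega+n_f\Bigl(\nnz(A)+\frac{dr}\gamma\Bigr)\Bigr).
\end{equation}
If $\|A\|\le c\sigma$ for a given constant $c$, the term $d^\omega$ can be omitted.
\end{theorem}

\begin{proof}
Scale so that $\sigma=1$, and suppose first that $k\in[d,2d]$ is known. Construct the splitting and the sampler. By \eqref{trace} and Lemma~\ref{lem:sampler}, the number $t$ in Theorem~\ref{thm:solver} satisfies
\[
t\le\|\Phi\|^2\tr|C-\ii\gamma I|^{-1}=\tO(1+r/s).
\]
So the set-up of that theorem, and each solve with $C-\ii\gamma I$, costs
\[
\tO\bigl(\nnz(A)+s^2(1+r/s)/\gamma\bigr)=\tO(\nnz(A)+dr/\gamma),
\]
because $s=\tO(d)$ and $d\le2r$. Complex conjugation gives solves with $C+\ii\gamma I$.

The matrix $\mathcal R$ is applied by its Neumann series, whose ratio is at most $1/4$. Hence $\Theta$ and $\Theta^*$ can be applied with any relative error $\epsilon'$ at the cost above, times powers of $\ln(1/\epsilon')$. Let $c_2$ be a constant bound for $\|\Theta\|$ and $\|\Theta^{-1}\|$. The iteration
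\[
y\leftarrow y+c_2^{-2}\Theta^*(g-\Theta y)
\]
contracts the error by the factor $1-c_2^{-4}$. With inexact products it therefore gives $\Theta^{-1}g$ with error $O(\epsilon'\|g\|)$ in $O(\ln(1/\epsilon'))$ steps. One more solve gives $F^{-1}g=(C-\ii\gamma I)^{-1}\Theta^{-1}g$, and \eqref{woodbury} then gives products with $(\zeta I-H)^{-1}$.

The lower block of $(\zeta I-H)^{-1}(0,-f/\zeta)$ solves \eqref{system}. Every factor used above has norm $O(1/\gamma)$, and $\|S-\zeta^2I\|\le\|A\|^2+2$. Thus \eqref{residual} holds if $\epsilon'$ is a small multiple of a fixed power of $\epsilon\gamma/(2+\|A\|)$. Each solve uses new samples, so its success probability is unaffected by the way its right-hand side was chosen. A union bound over the $\tO(n_f)$ solves proves \eqref{maincost}. The last assertion follows from the last part of Lemma~\ref{lem:split}.

If $d$ is unknown, run one copy of the algorithm for each power of two $k\le2(n+1)$, with the operations interleaved. For each right-hand side accept the first vector that passes the test \eqref{residual}. Every copy keeps its finished or unfinished set-up for the next right-hand side. One copy has $k\in[d,2d]$, and the total work is at most $O(\ln(n+1))$ times its work.
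\end{proof}

Lemma~\ref{lem:dr} now gives the bound announced in \eqref{typical}.

\begin{corollary}\label{cor:typical}
Fix $A$, $0<\gamma\le1$, $\sigma_0>0$ and $\alpha\in(0,1)$. For all $\sigma\in[\sigma_0,2\sigma_0]$ outside a set of measure at most $\alpha\sigma_0$, the cost of one solve in Theorem~\ref{thm:main} is
\[
\tO\Bigl(\nnz(A)+d^\omega+\frac{d^2}{\alpha\gamma}\Bigr).
\]
If also $\|A\|\le c\sigma_0$ for a given constant $c$, it is $\tO(\nnz(A)+\sr(A)^2/(\alpha\gamma))$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} also covers the real indefinite matrix $A^TA-\sigma^2I$ if $|\sigma_j-\sigma|\ge\gamma\sigma$ for all $j$. Indeed, the series
\[
(\sigma I-H)^{-1}=\sum_{j\ge0}(\zeta-\sigma)^j(\zeta I-H)^{-j-1}
\]
then converges with ratio at most $2^{-1/2}$, and the proof provides products with $(\zeta I-H)^{-1}$.
\end{remark}

\section{Convergence and cost of the SVDsolver}\label{sec:svd}

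We return to Algorithm~\ref{alg:svd}, with $\sigma$ and $\gamma$ given by \eqref{shift}. The distance between two subspaces is the sine of their largest principal angle. The condition on $p$ below counts the singular values in an enlarged interval, which for small $\gamma$ is about three times as wide as $[a,b]$.

\begin{theorem}\label{thm:svd}
Let $1\le p\le n$, and suppose that at most $p$ singular values satisfy $|\sigma_j^2-ab|\le3w$. Run Algorithm~\ref{alg:svd} with a suitable $\ell=\tO(1)$, using Theorem~\ref{thm:main} for the solves. With probability at least $1-\eta$, it costs
\begin{equation}\label{svdcost}
\tO\Bigl(d^\omega+p\Bigl(\nnz(A)+\frac{dr}\gamma\Bigr)+np^2\Bigr)
\end{equation}
operations, and the range of $Q$ is within distance $\epsilon$ of a right singular subspace that contains all right singular vectors with $\sigma_j\in[a,b]$. When the singular values of that subspace and the $\hat\sigma_j$ are listed in the same order,
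\[
|\hat\sigma_j-\sigma_j|\le\sqrt2\,\epsilon\|A\| .
\]
If $\hat\sigma_j>0$, then $A\hat v_j=\hat\sigma_j\hat u_j$ and $\|A^T\hat u_j-\hat\sigma_j\hat v_j\|\le2\epsilon\|A\|^2/\hat\sigma_j$.
\end{theorem}

\begin{proof}
Let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $B$, with right singular vectors of $A$ as eigenvectors. Let $V_j$ consist of the first $j$ of these vectors. The eigenvalues of $P$ are at least $1/7$ when $\beta_j\le6w^2$, and they are less than $1/10$ when $j>p$.

A solve with relative residual $\epsilon'$ gives $Pf$ with error at most $\epsilon'\|f\|$. Since $\|P\|\le1$, the choice $\epsilon'=10^{-\ell}/(2\ell p)$ ensures $\|X-P^\ell\Omega\|\le10^{-\ell}\|\Omega\|$. Let $u$ be a unit vector in the span of the eigenvectors with $\beta_j\le6w^2$, and put $y=(V_p^T\Omega)^{-1}V_p^TP^{-\ell}u$. Then $P^\ell\Omega y-u=P^\ell(I-V_pV_p^T)\Omega y$, and so
\[
\|Xy-u\|\le\delta:=2\,(0.7)^\ell\,\|\Omega\|\,\|(V_p^T\Omega)^{-1}\| .
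\]
The inverse of a standard Gaussian matrix of order $p$ has norm $O(\sqrt p/\eta)$ with probability at least $1-\eta$ \cite{edelman}. Also $\E\|\Omega\|_F^2=np$. Put $g=2w^2/(p+1)$. Since $w=2\gamma\sigma^2$, some $\ell=\tO(1)$ gives, with the required probability,
\begin{equation}\label{small}
\delta<1,\qquad 4p\,\delta\|B\|\le\epsilon^2g .
\end{equation}

Let $\hat\beta_1\le\hat\beta_2\le\cdots$ be the Ritz values in Step 2. If $\beta_j\le6w^2$, the orthogonal projection onto the range of $X$ is injective on the range of $V_j$. It changes Rayleigh quotients there by at most $2\delta\|B\|$. By the minimax principle, $\hat\beta_j$ exists and
\begin{equation}\label{ritz}
\beta_j\le\hat\beta_j\le\beta_j+2\delta\|B\| .
\end{equation}
The left inequality holds for every Ritz value.

Let $[\beta_*,\beta_*+g]$ be the interval chosen in Step 3, and let $k$ be the number of columns of $Q$. Then $\beta_j\le\beta_*$ for $j\le k$. If $k<n$, then $\beta_{k+1}\ge\beta_*+g/2$; otherwise \eqref{small} and \eqref{ritz} would put $\hat\beta_{k+1}$ in the interior of the chosen interval. Since $\beta_*\ge4w^2$, the range of $V_k$ contains all the desired vectors. For $k=0$ or $k=n$ the distance is zero. Otherwise, expanding $Q$ in eigenvectors of $B$ gives
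\[
\frac g2\,\|(I-V_kV_k^T)Q\|_F^2\le\tr(Q^TBQ)-\sum_{j\le k}\beta_j\le2p\,\delta\|B\| .
\]
By \eqref{small}, the distance is at most $\epsilon$.

There is thus an orthonormal basis $U$ of the range of $V_k$ with $\|Q-U\|\le\sqrt2\,\epsilon$. Weyl's inequality for $AQ$ and $AU$ gives the bound on $\hat\sigma_j$. Since $UU^T$ commutes with $S$, we have $\|(I-QQ^T)SQ\|\le2\epsilon\|S\|$, which gives the residual bound. Step 1 uses $\ell p$ solves, and Steps 2--4 cost $O(p\nnz(A)+np^2)$.
\end{proof}

\begin{remark}
Let $\sigma_j=j^{-\beta}$ for a fixed $\beta>1/2$, and let $[a,b]=[\sigma_{K+k},\sigma_K]$, where $k\ge1$ and $k/K$ is sufficiently small. Then $\gamma$ is of order $k/K$, and $p=O(k)$ suffices. Moreover $d=O(K)$, and $r=O(K\ln K)$ by \eqref{term}. The cost \eqref{svdcost} is $\tO(k\nnz(A)+K^3+nk^2)$. In particular, the $K$th singular triplet of such a matrix costs $\tO(\nnz(A)+K^3)$. A polynomial filter, or a method that multiplies $A$ by all the preceding singular vectors, spends at least of order $K\nnz(A)$.
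\end{remark}

Theorem~\ref{thm:main} also gives sharp approximate spectral projectors, that is, principal component projection. The reduction follows the ideas of \cite{frostig,js}. As with the Chebyshev--Jackson series, the eigenvalues of the approximate projector lie in $[0,1]$.

\begin{corollary}\label{cor:pcp}
Let $\sigma>0$ and $0<\gamma\le1$. There is a function $\psi:[0,\infty)\to[0,1]$ that differs by at most $\epsilon$ from the indicator of $x>\sigma^2$ whenever $|x-\sigma^2|\ge\gamma(x+\sigma^2)$, and has the following property. For any $f$, with probability at least $1-\eta$, the vector $\psi(S)f$ can be computed with error at most $\epsilon\|f\|$ in $\tO(\nnz(A)+d^\omega+dr/\gamma)$ operations.
\end{corollary}

\begin{proof}
Let $y=(x-\sigma^2)/(x+\sigma^2)$, and let $t$ run over the numbers $2^h\gamma\le1$ with $h\ge0$. Put
\[
g(x)=\frac14\sum_t\frac{ty}{y^2+t^2}
=\frac14\operatorname{Re}\sum_t\frac{t\,(x+\sigma^2)}{(1-\ii t)(x-\zeta_t^2)},\qquad
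\zeta_t=\frac{\sigma(1+\ii t)}{\sqrt{1+t^2}} .
\]
Two geometric series give $|g|\le1$. All terms have the sign of $y$. If $|y|\ge\gamma$, some $t$ lies in $[|y|/2,|y|]$, and hence $|g|\ge1/10$.

Let $q\ge200\ln(1/\epsilon)$ be odd. Define $\psi$ as the probability that more than half of $q$ independent trials succeed, each with probability $(1+g)/2$. Hoeffding's inequality gives the stated accuracy. As a polynomial in $g$, the function $\psi$ has degree at most $q$, and the absolute values of its coefficients sum to at most $2^q$. So it suffices to apply $g(S)$ a total of $q$ times with relative error $\epsilon4^{-q}$.

This takes $\tO(1)$ solves with the shifts $\zeta_t$. Their effective dimensions are at most $2d$. Their values of $r$ are at most $6r(\sigma,\gamma)$, because
\[
|x-\zeta^2|\le(x+\sigma^2)(|y|+3t)\le4(x+\sigma^2)|y-\ii t|\le6|x-\zeta_t^2| .
\]
Theorem~\ref{thm:main} gives the cost.
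\end{proof}

\section{Row sampling and a lower bound}\label{sec:rows}

If the rows $\ba_i^T$ of $A$ are very sparse, it can be cheaper to omit the compression. Call the map $x\mapsto\ba_i\ba_i^Tx$ a \emph{row operation}.

\begin{corollary}\label{cor:rows}
Let $\|A\|\le1$ and $0<\sigma,\gamma\le1$, and let each row of $A$ have at most $\rho$ nonzero entries. With probability at least $1-\eta$, \eqref{residual} can be attained with $\tO(m+r/(\sigma^2\gamma))$ row operations, and with $\tO(\nnz(A)+(n+\rho r)/(\sigma^2\gamma))$ operations in all.
\end{corollary}

\begin{proof}
Write $\zeta^2=\lambda+\ii\gamma'$, where $0\le\lambda\le1$ and $\gamma'=2\sigma^2\gamma\le2$. Let $C=S-\lambda I$. Draw $i$ from $\pi$, and put $\widehat C=\ba_i\ba_i^T/\pi_i-\lambda I$. Then $\E\widehat C=C$ and
\[
\E\|X(\widehat C-C)x\|^2\le\|Ax\|^2\max_i\frac{\|X\ba_i\|^2}{\pi_i}.
\]
This is a sampler with profile $A$. Apply Theorem~\ref{thm:solver} with $\gamma'$ and $t=r-1$, adding the term $-\lambda x$ only once for each mean of samples.
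\end{proof}

A \emph{row-action method} builds its answer from $f$ by row operations and by linear combinations with arbitrary coefficients. Call it \emph{oblivious} if its sequence of row indices is drawn in advance, from a distribution that depends on $A$ only through the numbers $\ba_i^T\psi(S)\ba_i$ for all $i$ and all functions $\psi$. This class contains polynomial filters, Krylov methods started from $f$, and variance-reduced methods that sample rows by their norms. It also contains the solver of Corollary~\ref{cor:rows} when the exact scores $t_{i0}$ are supplied. Lower bounds for oblivious finite-sum optimization methods are studied in \cite{as}.

\begin{theorem}\label{thm:lower}
Let $n$ divide $m$, and let $1/2\le\sigma\le1$, $4/n\le\gamma\le1/4$ and $\epsilon\le1/(8\sqrt n)$. There are an $m\times n$ matrix $A$ with $\|A\|\le2$ and $r=O(n\ln(1/\gamma))$, and a vector $f$, with the following property. An oblivious row-action method that attains \eqref{residual} with probability at least $1/2$ for every ordering of the rows of $A$ needs more than $n\lfloor1/\gamma\rfloor/25$ row operations.
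\end{theorem}

\begin{proof}
Index the coordinates modulo $n$. Let $A$ consist of $m/n$ copies of each row $\sqrt{n/m}\,(\be_j-\be_{j+1})^T$, and let $f=\be_0$. The singular values are $2|\sin(\pi j/n)|$. Those in $[1/4,3/2]$ have multiplicity two and spacing of order $1/n$, so \eqref{term} gives the bound on $r$.

Order the rows uniformly at random. Since $S$ is circulant, $\ba_i^T\psi(S)\ba_i$ depends neither on $i$ nor on the order. The index sequence is therefore independent of the order.

Let $k=\lfloor1/\gamma\rfloor\le n/4$ and $\varphi=2\arcsin(\zeta/2)$. The derivative of $2\arcsin(z/2)$ has modulus at most two on the segment from $\sigma$ to $\zeta$, so $|\operatorname{Im}\varphi|\le2\gamma$. Define $y_j=\exp(\ii j\varphi)$ for $|j|\le k$ and $y_j=0$ otherwise. Then $\|y\|<8\sqrt n$, and $(S-\zeta^2I)y$ vanishes at all $|j|<k$. If $x$ is supported on these coordinates, then
\[
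y^T\bigl(f-(S-\zeta^2I)x\bigr)=1,
\]
and \eqref{residual} fails.

A row operation extends the support only across its own edge $\{j,j+1\}$. A successful sequence must therefore contain, in order, the $k$ edges from $0$ to $k$ or those from $0$ to $-k$. Given $k$ positions in the sequence, they carry one such list with probability at most $((m/n)/(m-k))^k\le(2/n)^k$. For a sequence of length $N\le nk/25$, the probability of success is thus at most
\[
2\binom Nk\Bigl(\frac2n\Bigr)^k\le2\Bigl(\frac{2\mathrm e}{25}\Bigr)^k<\frac12 .\qedhere
\]
\end{proof}

After scaling $A$ and $\sigma$ by $1/2$, Corollary~\ref{cor:rows} matches this bound up to logarithmic factors whenever $m\le n/\gamma$. Theorem~\ref{thm:lower} concerns only the stated class of methods, and we do not claim that the term $dr/\gamma$ in Theorem~\ref{thm:main} is optimal among all algorithms.

\section{Conclusions}\label{sec:end}

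We have shown that the indefinite shifted systems of a FEAST SVDsolver can be solved, for every matrix and with high probability, in $\tO(\nnz(A)+d^\omega+dr/\gamma)$ operations of exact arithmetic. At most shifts $r$ exceeds the effective dimension $d$ only by a logarithmic factor. Filtering a vector then costs polylogarithmically many products with $A$, together with the work of a factorization and a polynomial filter for a matrix of order $\tO(d)$. The same bound holds for principal component projection, and it yields an SVDsolver that needs no gap between singular values when its subspace dimension covers an enlarged interval.

At a shift inside a large tight cluster the last term can be of order $d^2/\gamma^2$. Our constants are very large and have not been optimized, and we have neither tested the method numerically nor analyzed rounding errors. Practical sample sizes for the cycle and its behavior in finite precision remain to be determined.

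\end{document}
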